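# Socially efficient mechanism on exactly zero budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Social efficiency (SE), dominant-strategy incentive compatibility (DSIC), and strong budget balance (SBB) are incompatible in auctions with a rich continuum of valuations. This study shows that the conflict disappears on finite domains. For a fixed set of items and any finite set of non-negative valuations, a deterministic mechanism satisfies all three properties and individual rationality (IR) at every profile, once there are enough agents. For a fixed number of items, we also determine up to constant factors how many agents are needed on every integer domain that is connected to the zero valuation by unit steps. With integer values up to $K$, the threshold is $(1+o(1))\log_2K$ for monotone submodular valuations. It is $\Theta(K)$ for single-minded valuations on at least two items and for XOS valuations on at least three. The mechanism lies outside the Vickrey-Clarke-Groves (VCG) family, and it runs in polynomial time for integer values and a fixed number of items.

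## 1 Introduction

Suppose that a group of agents has to divide some items that none of them owns. The VCG mechanism finds the best allocation, but it collects money that must leave the group. One would like to return all of this money (SBB) while retaining SE, DSIC, and IR. The Green-Laffont theorem and its refinements rule this out on rich connected domains [4, 8].

Actual bids are whole numbers of some monetary unit. Kinoshita, Osogami, and Miyaguchi [9] showed how to exploit the non-VCG payments available on finite domains to minimize the broker's budget. They also used redistribution to approximate SBB, and left its optimal design open. For combinatorial auctions with enough agents, we show that redistribution can be complete.

Our main contribution is a mechanism that satisfies SE, DSIC, IR, and SBB exactly, together with matching bounds on the number of agents. Fix the number $m$ of items, and let values be non-negative integers with maximum $K$. Let $\kappa$ be the largest factor by which one plus the VCG revenue can grow when an agent leaves. The mechanism has all four properties whenever

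$$
n\ \ge\ \max\{\log_2K+O(\log\log K),\ O(\kappa)\}
$$

(Theorem 1). Both terms are necessary, the first with its leading constant, if every valuation is connected to zero by unit steps within the domain (Theorem 2). For the standard classes, the number of agents from which the four properties are always attainable is as follows (Section 6).

| Integer valuations up to $K$, with $m$ fixed | Threshold as $K\to\infty$ |
|---|---|
| One item | $\log_2K+\log_2\log_2K+O(1)$ |
| Additive, unit-demand, gross substitutes, monotone submodular | $\log_2K+O(\log\log K)$ |
| Single-minded or unrestricted ($m\ge2$); XOS or subadditive ($m\ge3$) | $\Theta(K)$ |

For example, with one item and integer bids up to one million, 27 agents suffice and 25 do not.

Section 3 defines the model, and Section 4 explains why the VCG family is inadequate. Section 5 presents the mechanism with its correctness, optimality, and complexity. Section 6 treats the classes in the table.

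## 2 Related work

**Balancing budget approximately.** Redistribution within the VCG family was developed by Bailey [2] and Cavallo [3]. Guo and Conitzer [7] and Moulin [14] made the retained surplus exponentially small for a fixed number of identical items. Guo studied gross substitutes [5] and heterogeneous items with unit demand [6]. Our rebates follow this line of work in combining the revenues of smaller auctions. When complements are allowed, no IR, non-deficit VCG redistribution guarantees to return a positive fraction of the revenue [7].

**Balancing budget exactly.** Exact balance has been obtained by giving up efficiency [13, 16], by relying on agents' aversion to ambiguity [17], or by giving the designer information about the realized profile [15]. The closest result for finite domains is negative. Ohseto [18] proved that, with a given set of agents and one item, SE, DSIC, and SBB are incompatible on certain sufficiently large finite domains. For integer bids, Theorem 3 locates the size at which this impossibility begins, within a factor of $2+o(1)$.

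**Payments beyond VCG.** Discrete or disconnected domains have been used to increase revenue in bilateral trade [10] and in general environments [9, 19]. Yenmez [21] computes minimum budgets in trading networks. These works concern the broker's revenue or deficit. We use the same freedom to eliminate the surplus. Our mechanism is an allocation-wise Groves mechanism in the terminology of [19], and our lower bounds use the contracted type graph of [9].

## 3 Model

We specialize the model of [9] to combinatorial auctions. We write $S-j$ for $S\setminus\{j\}$ and $\log$ for $\log_2$. The symbol $C$ denotes an absolute positive constant, and $C_m$ denotes a positive constant depending only on $m$. Their values may change between occurrences.

**Definition 1 (Environment).** A **valuation** on the items $[m]=\{1,\dots,m\}$ is a function $t:2^{[m]}\to\mathbb R_{\ge0}$ with $t(\emptyset)=0$. A **domain** $\mathcal D$ is a finite set of valuations whose largest value $K=\max_{t,x}t(x)$ is positive. The **environment** $\mathcal E_n(\mathcal D)$ has agents $\mathcal N=\{1,\dots,n\}$, each with a type $v_i\in\mathcal D$. An **option** is a list $X=(X_i)_{i\in\mathcal N}$ of disjoint bundles. Its **winners** are $T(X)=\{i:X_i\ne\emptyset\}$.

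Items may remain unallocated, and an option has at most $m$ winners. Our positive results also cover agents with different domains, by taking $\mathcal D$ to be their union.

**Definition 2 (Mechanism).** A **mechanism** $(\phi,\tau)$ selects an option $\phi(v)$ and pays $\tau_i(v)$ to agent $i$ at each profile $v\in\mathcal D^n$. Put $u_i(v)=v_i(\phi_i(v))+\tau_i(v)$. Each of the following properties is required at every profile.

- **SE:** $\phi(v)$ maximizes $\sum_iv_i(X_i)$.
- **DSIC:** $u_i(v)\ge v_i(\phi_i(v_i',v_{-i}))+\tau_i(v_i',v_{-i})$ for all $i$ and $v_i'\in\mathcal D$.
- **IR:** $u_i(v)\ge0$ for all $i$.
- **SBB:** $\sum_i\tau_i(v)=0$.

As in [9], a mechanism with the first three properties is called **justified**.

**Definition 3 (Threshold).** The **threshold** $n^*(\mathcal D)$ is the least $n_0\ge1$ such that $\mathcal E_n(\mathcal D)$ admits a justified SBB mechanism for every $n\ge n_0$. It is infinite if there is no such $n_0$. The threshold $n^\circ(\mathcal D)\le n^*(\mathcal D)$ is defined in the same way without IR.

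Both thresholds are monotone under inclusion of domains, because a mechanism can be restricted to a subdomain.

**Definition 4 (Normalized and gapless domains).** A domain is **normalized** if any two distinct sums of at most $m$ of its values, with repetition allowed, differ by at least $1$. It is **gapless** if it is integer-valued, contains the zero valuation, and is connected when $t,t'\in\mathcal D$ are joined whenever $\max_x|t(x)-t'(x)|\le1$.

Integer domains are normalized, and every domain becomes normalized after a change of monetary unit. A normalized domain has $K\ge1$, and we put $L=\log\log(4K)\ge1$.

For a list of types $(v_j)_{j\in S}$, let $W(S)$ be the maximum welfare attainable by the agents in $S$. The revenue of the VCG mechanism with the Clarke pivot rule is

$$
R(S)=W(S)-\sum_{j\in S}\bigl(W(S)-W(S-j)\bigr)=\sum_{j\in T(X)}\bigl(v_j(X_j)-W(S)+W(S-j)\bigr), \tag{1}
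$$

where $X$ is any efficient option for $S$. Each of the last summands is a Clarke payment and lies in $[0,K]$.

**Definition 5 (Revenue ratio).** The **revenue ratio** of $\mathcal D$ is

$$
\kappa=\max\frac{1+R(S-j)}{1+R(S)},
$$

where the maximum is over all finite lists $(v_k)_{k\in S}$ of types in $\mathcal D$ and all $j\in S$.

The maximum exists because $R$ takes finitely many values, and $1\le\kappa\le1+mK$.

## 4 Vickrey-Clarke-Groves (VCG) mechanism

A VCG mechanism is an SE mechanism in which $u_i(v)-W(\mathcal N)$ does not depend on $v_i$. Finiteness of the domain does little for this family, as the classical alternating-sum argument shows (cf. [20]).

Suppose that $0\in\mathcal D$, and choose $t\in\mathcal D$ attaining the value $K$. Let $t^S$ be the profile with type $t$ on $S$ and type $0$ elsewhere. Any function $g$ of the profile that ignores some agent's type satisfies

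$$
\sum_{S\subseteq\mathcal N}(-1)^{|S|}g(t^S)=0. \tag{2}
$$

Let $W_k$ be the maximum welfare of $k$ agents of type $t$. Since $W_k=W_m$ for $k\ge m$,

$$
\sum_{S\subseteq\mathcal N}(-1)^{|S|}W_{|S|}=-Q(n),\qquad Q(z):=\sum_{k=0}^{m-1}(-1)^k\binom zk(W_m-W_k). \tag{3}
$$

The polynomial $Q$ has degree less than $m$, and $Q(0)=W_m\ge K$.

**Lemma 1.** *If $0\in\mathcal D$, then $\mathcal E_n(\mathcal D)$ admits an SBB VCG mechanism for at most $m-1$ values of $n\ge2$.*

*Proof.* SE and SBB give $\sum_iu_i=W(\mathcal N)$. For a VCG mechanism, $(n-1)W(\mathcal N)$ is therefore a sum of functions that each ignore one type. Then (2) and (3) give $Q(n)=0$. ∎

## 5 Proposed mechanism

Assume that $\mathcal D$ is normalized. Each payment consists of three parts. A *price* makes every misreport that changes the option strictly unprofitable. A *rebate*, independent of the recipient's report, returns approximately all of the revenue. A *correction* divides the remainder among the winners. The main point is to divide it so that no agent can alter its own correction without altering the option.

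**Prices.** Put $M=(n+1)^m$ and $\delta=1/(2(m+1)M)$. Define reserve prices by $\rho_i(\emptyset)=0$ and

$$
\rho_i(x)=\delta\Bigl(M+i\sum_{g\in x}(n+1)^{g-1}\Bigr)\ \ge\ \frac1{2(m+1)},\qquad x\ne\emptyset.
$$

The total reserve of an option $X$ is $\delta(M|T(X)|+z)$, where the base-$(n+1)$ digits of $z<M$ list the owners of the items. These totals are distinct multiples of $\delta$ in $[0,1/2)$.

Let $\tilde v_i=v_i-\rho_i$. Normalization implies

$$
\Bigl|\sum_i\tilde v_i(X_i)-\sum_i\tilde v_i(X_i')\Bigr|\ge\delta,\qquad X\ne X'. \tag{4}
$$

For $S\subseteq\mathcal N$, let $X^S$ be the unique maximizer of $\sum_i\tilde v_i(X_i)$ subject to $T(X)\subseteq S$. Denote the maximum by $\tilde W(S)$, and put $T^S=T(X^S)$. By normalization, $X^S$ is efficient for $S$, and $W(S)-1/2<\tilde W(S)\le W(S)$.

The price $\pi_j(S)$ is zero for $j\notin T^S$. For $j\in T^S$, it is

$$
\begin{aligned}
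\pi_j(S)&=v_j(X_j^S)-\tilde W(S)+\tilde W(S-j)\\
&=\rho_j(X_j^S)+\tilde W(S-j)-\sum_{k\ne j}\tilde v_k(X_k^S).
\end{aligned} \tag{5}
$$

The first expression is at most $K$, and the second is at least $\rho_j(X_j^S)$. Comparing with (1), the revenue $f(S)=\sum_j\pi_j(S)$ satisfies

$$
\frac{|T^S|}{2(m+1)}\le f(S)\le mK,\qquad |f(S)-R(S)|\le\frac{|T^S|}2. \tag{6}
$$

**Rebates and corrections.** For $A\subseteq S$, write $[A,S]=\{B:A\subseteq B\subseteq S\}$. For a set function $g$, define

$$
G_g(A,S;s)=\sum_{B\in[A,S]}(-s)^{|S\setminus B|}g(B).
$$

> **Algorithm 1.** The proposed mechanism with a parameter $\lambda\in(0,1/2]$.
>
> **SelectOption**$(v)$: return $X^{\mathcal N}$.
>
> **ComputePayments**$(v)$:
>
> 1. Set $T\gets T^{\mathcal N}$.
> 2. For each $i\in\mathcal N$, set the rebate $h_i\gets\int_0^\lambda G_f(\emptyset,\mathcal N-i;s)\,ds$.
> 3. For each $j\in T$, set the correction
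>    $$e_j\gets G_{\pi_j}(T,\mathcal N;\lambda)-\lambda\,G_f(\{k\in T:k<j\},\mathcal N-j;\lambda).$$
> 4. For each $j\notin T$, set $e_j\gets0$.
> 5. Return $\tau_i(v)=-\pi_i(\mathcal N)+h_i+e_i$ for all $i$.

The algorithm needs no knowledge of the domain beyond its monetary unit. Its analysis uses the constants

$$
w=m(m+1),\qquad d=(m+1)2^m,\qquad \beta=7m^2,\qquad \lambda_0=\frac1{4(w+1)}.
$$

The choice $\lambda=1/2$ gives the sharp dependence on $K$, while $\lambda=\lambda_0$ gives a polynomial dependence on $m$.

### 5.1 Correctness

We first reduce the four properties to two inequalities.

**Lemma 2.** *The proposed mechanism satisfies SE and SBB. It satisfies DSIC if $|e_i|\le\delta/2$ for all agents and profiles. It is justified if, in addition, all rebates are non-negative.*

*Proof.* SE was shown above. Integrating the rebates term by term, and noting that each $B\ne\mathcal N$ occurs for $n-|B|$ agents, gives

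$$
\sum_ih_i=-\sum_{B\ne\mathcal N}(-\lambda)^{n-|B|}f(B)=f(\mathcal N)-G_f(\emptyset,\mathcal N;\lambda).
$$

If $B\supseteq T$, then $X^B=X^{\mathcal N}$, so $f(B)=\sum_{j\in T}\pi_j(B)$. The first terms of the corrections thus account for all such $B$ in $G_f(\emptyset,\mathcal N;\lambda)$. Every other $B$ has a least missing winner $j$, and is accounted for by the second term of $e_j$. Hence

$$
\sum_je_j=G_f(\emptyset,\mathcal N;\lambda), \tag{7}
$$

which proves SBB.

The rebate $h_j$ depends only on $v_{-j}$. Moreover, $e_j$ is determined by $v_{-j}$ and the selected option. For its first term, this follows from the second line of (5), since $X^B=X^{\mathcal N}$ throughout that sum. Its second term involves only $T$ and auctions from which $j$ is absent.

Suppose that agent $i$ has type $v_i$, and that its report produces the option $X'$ and the correction $e_i'$. Whether it wins or loses, its utility is

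$$
\sum_k\tilde v_k(X_k')-\tilde W(\mathcal N-i)+h_i+e_i'. \tag{8}
$$

A misreport that preserves the option leaves (8) unchanged. A misreport that changes the option lowers the first sum by at least $\delta$, by (4), and raises the correction by at most $\delta$. This proves DSIC.

A truthful loser has utility $h_i$. A truthful winner has utility at least $\delta+h_i-\delta/2$, by (4) and (8). This proves the last claim. ∎

Both inequalities rest on the fact that few agents determine the revenue. Define

$$
c(S)=T^S\cup\bigcup_{j\in T^S}T^{S-j},\qquad\text{so that}\qquad |c(S)|\le w.
$$

**Lemma 3.** *The functions $\pi_j$, $f$, and $R$ are constant on $[c(S),S]$. For every $A\subseteq S$,*

$$
f(A)\le\beta\,\kappa^{\min\{|S\setminus A|,\,w\}}f(S). \tag{9}
$$

*Proof.* For $B\in[c(S),S]$, uniqueness gives $X^B=X^S$, and $X^{B-j}=X^{S-j}$ for each $j\in T^S$. The first claim follows from (1) and (5).

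If $T^S=\emptyset$, then $X^A$ is also the empty option, and (9) is trivial. Otherwise, (6) gives

$$
1+R(S)\le f(S)+\tfrac32|T^S|\le(3m+4)f(S)\le7m\,f(S).
$$

Put $B=A\cup c(S)$. Then $R(B)=R(S)$ and $|B\setminus A|\le\min\{|S\setminus A|,w\}$. Removing the agents of $B\setminus A$ one at a time yields

$$
f(A)\le m(1+R(A))\le m\kappa^{|B\setminus A|}(1+R(S)),
$$

and (9) follows. ∎

The next lemma groups the terms of $G_g$ into intervals on which they largely cancel. Branching on the elements that determine an optimum is a familiar device for LP-type problems [12].

**Lemma 4.** *Every interval $[A,S]$ has a partition into intervals $[A_\ell,S_\ell]$ with $c(S_\ell)\subseteq A_\ell$ such that, with $r_\ell=|S\setminus S_\ell|$ and $a_\ell=|A_\ell\setminus A|$:*

1. *exactly one interval has $r_\ell=0$, and at most $w^r$ have $r_\ell=r$;*
2. *$a_\ell\le\min\{w(r_\ell+1),d\}$;*
3. *there are at most $(n+1)^d$ intervals.*

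*Consequently, for $g=f$ or $g=\pi_j$,*

$$
G_g(A,S;s)=\sum_\ell(-s)^{r_\ell}(1-s)^{|S\setminus A|-r_\ell-a_\ell}\,g(S_\ell). \tag{10}
$$

*Proof.* Write $c(S)\setminus A=\{j_1,\dots,j_k\}$. Classifying a set by the first of these agents that it omits gives

$$
[A,S]=[A\cup c(S),S]\ \sqcup\ \bigsqcup_{p=1}^k\,[A\cup\{j_1,\dots,j_{p-1}\},\,S-j_p].
$$

Keep the first interval and split the others recursively. Each call keeps one interval and makes at most $w$ further calls. An interval kept at depth $r$ has $r_\ell=r$ and $a_\ell\le w(r+1)$.

To prove $a_\ell\le d$, call $i\in U$ a *contender* in $U$ if, for some non-empty bundle $x$, at most $m$ agents $k\in U$ have $\tilde v_k(x)>\tilde v_i(x)$. For fixed $x$ these numbers are distinct by (4), so $U$ has at most $d$ contenders. A contender remains one in every subset that contains it.

Every $i\in c(U)$ is a contender in $U$. Indeed, $i$ wins a bundle $x$ in $X^{U'}$, where $U'$ is $U$ or some $U-j$. If $m+1$ agents of $U$ had a higher perturbed value for $x$, one of them would be a loser in $U'$. Giving $x$ to that agent would improve $X^{U'}$.

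Each member of $A_\ell\setminus A$ lies in $S_\ell$, and also in $c(U)$ for some $U\supseteq S_\ell$. It is therefore a contender in $S_\ell$, which proves $a_\ell\le d$. Disjoint intervals have distinct lower ends, which gives the third claim. Finally, (10) follows from Lemma 3 and the binomial theorem on each interval. ∎

We will repeatedly use

$$
(1-s)^{-(w+1)}\le\tfrac43,\qquad \tfrac43ws\le\tfrac13,\qquad 0\le s\le\lambda_0. \tag{11}
$$

**Lemma 5.** *At every profile,*

$$
|e_j|\le\begin{cases}2mK(n+1)^d\,2^{m+d-n}&\text{if }\lambda=1/2,\\[2pt] 3mK\exp(-\lambda_0n)&\text{if }\lambda=\lambda_0.\end{cases}
$$

*Proof.* Both sums $G_g(A,S;\lambda)$ in the definition of $e_j$ have $|S\setminus A|\ge n-m$ and $|g|\le mK$. For $\lambda=1/2$, each of the at most $(n+1)^d$ terms in (10) has absolute value at most $mK2^{m+d-n}$.

For $\lambda=\lambda_0$, Lemma 4 and (11) bound the absolute value of each sum by

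$$
mK\sum_{r\ge0}(w\lambda_0)^r(1-\lambda_0)^{n-m-r-w(r+1)}\le mK(1-\lambda_0)^n\Bigl(\frac43\Bigr)^2\sum_{r\ge0}3^{-r}\le\frac83mK\exp(-\lambda_0n).
$$

The claim follows because $\frac83(1+\lambda_0)\le3$. ∎

**Lemma 6.** *All rebates are non-negative if $\lambda=\lambda_0$ and $n\ge24\beta w^2\kappa$. The same holds if $\lambda=1/2$ and $n\ge C_m\kappa$.*

*Proof.* In both cases we may assume $n\ge24\beta w^2\kappa$. Put $S=\mathcal N-i$, and expand $G_f(\emptyset,S;s)$ by (10).

Let $0\le s\le\lambda_0$. The term with $r_\ell=0$ is at least $(1-s)^{n-1}f(S)$. By Lemma 4, (9), and (11), the terms with $r_\ell=r\ge1$ have total absolute value at most

$$
\tfrac43\bigl(\tfrac43ws\bigr)^r(1-s)^{n-1}\beta\kappa^{\min\{r,w\}}f(S).
$$

For $r\ge w$, these bounds form a geometric sequence of ratio at most $1/3$. Therefore

$$
G_f(\emptyset,S;s)\ge(1-s)^{n-1}f(S)\Bigl(1-2\beta\sum_{r=1}^w\bigl(\tfrac43w\kappa s\bigr)^r\Bigr).
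$$

Since $n\ge1/\lambda_0$, we have $\int_0^{\lambda_0}(1-s)^{n-1}ds\ge1/(2n)$. For $r\le w$, we also have $\int_0^1s^r(1-s)^{n-1}ds\le r!/n^{r+1}\le w^r/n^{r+1}$. It follows that

$$
\int_0^{\lambda_0}G_f(\emptyset,S;s)\,ds\ge\frac{f(S)}n\Bigl(\frac12-2\beta\sum_{r=1}^w\Bigl(\frac{4w^2\kappa}{3n}\Bigr)^r\Bigr)\ge\frac{f(S)}{4n}, \tag{12}
$$

because $4w^2\kappa/(3n)\le1/(18\beta)$. This proves the first claim.

For $\lambda_0\le s\le1/2$, we have $s\le1-s$. Using $\kappa\le n$, and assuming $n>d$, we obtain from (9) and (10) that

$$
|G_f(\emptyset,S;s)|\le(n+1)^d(1-\lambda_0)^{n-1-d}\beta n^wf(S).
$$

This is at most $f(S)/(4n)$ once $n\ge C_m$. Together with (12), it proves the second claim. ∎

**Theorem 1.** *Let $\mathcal D$ be a normalized domain. The proposed mechanism satisfies SE, DSIC, IR, and SBB in each of the following cases:*

1. *$\lambda=1/2$ and $n\ge\max\{\log K+C_mL,\ C_m\kappa\}$;*
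2. *$\lambda=\lambda_0$ and $n\ge C(m^6\kappa+m^2\log K)$.*

*For $\lambda=1/2$, the condition $n\ge\log K+C_mL$ alone guarantees SE, DSIC, and SBB.*

*Proof.* For $\lambda=1/2$, Lemma 5 gives $|e_j|\le\delta/2$ whenever

$$
n-(d+m)\log(n+1)\ge\log K+m+d+\log(8m(m+1)).
$$

This holds for all $n\ge\log K+C_mL$. For $\lambda=\lambda_0$, it suffices that

$$
\lambda_0n\ge\ln(12m(m+1)K)+m\ln(n+1).
$$

Since $1/\lambda_0\le12m^2$ and $\ln(n+1)\le\sqrt n$, this holds for $n\ge C(m^6+m^2\log K)$. Lemma 6 supplies non-negative rebates in both cases, as $24\beta w^2=O(m^6)$. Lemma 2 completes the proof. ∎

Rescaling the monetary unit gives the following consequence for arbitrary real values.

**Corollary 1.** *For every finite set $\mathcal D$ of non-negative valuations on $m$ items, a justified SBB mechanism exists for all sufficiently large $n$.*

### 5.2 Optimality

We now show that no mechanism needs substantially fewer agents on a gapless domain, whatever its tie-breaking rule. The reason is that revenue equivalence holds up to an error independent of $K$. Put $\gamma=2^{m+1}$.

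**Lemma 7.** *Let $\mathcal D$ be gapless, and let a mechanism satisfy SE, DSIC, and SBB. Put $\eta_i(v_{-i})=u_i(0,v_{-i})$. Then*

$$
\Bigl|\sum_i\eta_i(v_{-i})-R(\mathcal N)\Bigr|\le\gamma\,|\{i:v_i\ne0\}|. \tag{13}
$$

*Proof.* Fix $i$ and $v_{-i}$. By DSIC, the payment to $i$ is a function $\tau(x)$ of the bundle $x$ that it receives. By SE, the other agents then obtain the largest welfare $O(x)$ available without the items of $x$. Thus $u_i-W(\mathcal N)=\tau(x)-O(x)$.

Suppose that adjacent types $t,t'$ receive $x,x'$. DSIC and SE respectively place $\tau(x')-\tau(x)$ and $O(x')-O(x)$ in the interval

$$
[\,t'(x)-t'(x'),\ t(x)-t(x')\,],
$$

which has length at most $2$. Hence $\tau-O$ changes by at most $2$ between $x$ and $x'$.

Contract all types that receive the same bundle. The resulting graph is connected and has at most $2^m$ vertices. Therefore

$$
\bigl|u_i(v)-\eta_i(v_{-i})-\bigl(W(\mathcal N)-W(\mathcal N-i)\bigr)\bigr|\le\gamma,
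$$

and the left side vanishes if $v_i=0$. Sum over $i$, and use (1) and $\sum_iu_i(v)=W(\mathcal N)$. ∎

**Theorem 2.** *Every gapless domain satisfies $n^\circ(\mathcal D)\ge\log K-C_mL$ and $n^*(\mathcal D)\ge\kappa/C_m$. Together with Theorem 1, this gives*

$$
n^\circ(\mathcal D)=\log K+O_m(L),\qquad n^*(\mathcal D)=\Theta_m(\kappa+\log K).
$$

*Proof.* Let $n\ge n_0:=n^\circ(\mathcal D)+1$. Apply (13) at the profiles $t^S$ of Section 4, and take the alternating sum. The terms $\eta_i$ and $W(\mathcal N-i)$ vanish by (2). By (3), what remains is

$$
(n-1)|Q(n)|\le\gamma\sum_S|S|=\gamma n2^{n-1}.
$$

Thus $|Q(n)|\le\gamma2^n$. Lagrange interpolation at $n_0,\dots,n_0+m-1$ yields

$$
K\le Q(0)\le m(n_0+m)^{m-1}\gamma2^{n_0+m}.
$$

If $n^\circ(\mathcal D)\le\log K$, taking logarithms proves the first bound. Otherwise that bound is immediate.

For the second bound, let $\kappa_r$ be the maximum in Definition 5 over lists of at most $r$ members. Then $\kappa_1=1$. By Lemma 3, replacing $S$ with $c(S)\cup c(S-j)\cup\{j\}$ preserves both $R(S)$ and $R(S-j)$. Hence $\kappa=\kappa_\sigma$ for $\sigma=2w+1$.

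Put $\Lambda=4\gamma\sigma^2$. Fix $2\le r\le\sigma$, and take a justified SBB mechanism for

$$
n=\max\{n^*(\mathcal D),\lceil\Lambda\kappa_{r-1}\rceil\}\ge2\sigma
$$

agents. Given a list $A$ of at most $\sigma$ types, assign its members to distinct agents uniformly at random, and give all other agents type $0$. Let $H(A)$ be the expectation of $\eta_i(v_{-i})$ for a uniformly chosen unassigned agent $i$. IR gives $H(A)\ge0$. Agents of type $0$ do not affect $R$, so averaging (13) gives

$$
\Bigl|(n-|A|)H(A)+\sum_{k\in A}H(A-k)-R(A)\Bigr|\le\gamma\sigma. \tag{14}
$$

In particular, $H(A)\le2\gamma\sigma(1+R(A))/n$ for every such list.

Now let $B$ have at most $r$ members, and let $A=B-j$. The last inequality, applied to the lists $A-k$, gives

$$
\sum_{k\in A}H(A-k)\le\frac{2\gamma\sigma^2\kappa_{r-1}}n(1+R(A))\le\frac{1+R(A)}2.
$$

Equation (14) for $B$ gives $H(A)\le\gamma\sigma(1+R(B))$. Substituting both bounds into (14) for $A$, we obtain

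$$
\frac{1+R(A)}2\le1+\gamma\sigma+n\gamma\sigma(1+R(B))\le2n\gamma\sigma(1+R(B)).
$$

Consequently,

$$
\kappa_r\le\Lambda n\le\Lambda\max\{n^*(\mathcal D),\,2\Lambda\kappa_{r-1}\}.
$$

Induction on $r$ yields $\kappa\le(2\Lambda^2)^{\sigma-1}n^*(\mathcal D)$. ∎

### 5.3 Computational complexity

**Corollary 2.** *For fixed $m$, integer valuations, and $\lambda\in\{\lambda_0,1/2\}$, Algorithm 1 can be executed exactly in time polynomial in $n$ and $\log K$.*

*Proof.* Each $X^S$ is found by enumerating at most $(n+1)^m$ options. The algorithm uses at most $n+2m$ sums $G_g$. For each of them, the recursion of Lemma 4 makes at most $(n+1)^d$ calls and produces the expression (10). This is a polynomial in $s$ of degree at most $n$, with rational coefficients of polynomial bit length. It can be evaluated and integrated exactly. ∎

## 6 Valuation classes

We now evaluate the threshold for the usual classes. Proofs are in Appendix A. A valuation is *single-minded* if it has the form $k\cdot\mathbf 1[y\subseteq x]$ for a non-empty bundle $y$ and $k\ge0$. It is *XOS* if it is a maximum of additive valuations with non-negative real coefficients. Among monotone valuations, additive and unit-demand valuations are gross substitutes, and

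$$
\text{gross substitutes}\subseteq\text{submodular}\subseteq\text{XOS}\subseteq\text{subadditive}
$$

(see [11]). The threshold jumps between the submodular and XOS classes.

**Lemma 8.** *A domain of monotone submodular valuations has $\kappa\le m(m+1)$.*

**Corollary 3.** *Fix $m$, and let $\mathcal D_K$ consist of all integer valuations in a given class with values at most $K$.*

1. *For additive, unit-demand, gross substitutes, and monotone submodular valuations, $n^*(\mathcal D_K)=\log K+O_m(L)$.*
2. *For single-minded or unrestricted valuations with $m\ge2$, and for XOS or subadditive valuations with $m\ge3$, $n^*(\mathcal D_K)=\Theta_m(K)$.*

Since $n^\circ(\mathcal D_K)\le\log K+O_m(L)$ in every case, this exponential gap is due entirely to IR.

For one item, prices halfway between consecutive bids give explicit bounds.

**Theorem 3.** *Consider one item and the values $\{0,1,\dots,K\}$.*

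1. *If $n\ge20$ and $K\le2^{n-2}/n-n/2$, a justified SBB mechanism exists.*
2. *If $n\ge2$ and $K>1+2^{n-1}/(n-1)$, no mechanism satisfies SE, DSIC, and SBB.*

*In particular, $n^*=\log K+\log\log K+O(1)$ as $K\to\infty$, and $n^*\in\{26,27\}$ for $K=10^6$.*

## 7 Conclusion

On every finite domain of non-negative valuations, a combinatorial auction with enough agents can be efficient, truthful, individually rational, and exactly balanced. For a fixed number of items and a gapless domain, the required number of agents is governed by the number of bits in a value and by the revenue ratio.

The mechanism uses the agents' indices, so it is not anonymous. We have not optimized the dependence on $m$. The results also do not cover sellers with private costs, where IR may force a deficit. It remains open to characterize when a non-positive minimum budget in the sense of [9] can be turned into exact balance in such markets.

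## Appendix A: Proofs

*Proof of Lemma 8.* Let $S\ne\emptyset$, and let $X$ be efficient for $S$. By monotonicity, we may assume that $X$ allocates every item. In the absence of $j$, its bundle could be given to any $i\in S-j$. The Clarke payment of $j$ is thus at least $v_i(X_i\cup X_j)-v_i(X_i)$. Submodularity gives

$$
v_i([m])-v_i(X_i)\le\sum_{j\in S-i}\bigl(v_i(X_i\cup X_j)-v_i(X_i)\bigr)\le R(S),\qquad i\in S.
$$

Every option has at most $m$ winners, so each $A\subseteq S$ satisfies

$$
\sum_{i\in A}v_i(X_i)\le W(A)\le\sum_{i\in A}v_i(X_i)+mR(S).
$$

The Clarke payment of a winner $j$ in the auction among $A$ is therefore at most

$$
v_j([m])-W(A)+W(A-j)\le v_j([m])-v_j(X_j)+mR(S)\le(m+1)R(S).
$$

Hence $R(A)\le m(m+1)R(S)$, which implies the claim. ∎

*Proof of Corollary 3.* The upper bounds follow from Theorem 1, using Lemma 8 in the first case and $\kappa\le1+mK$ in the second. Each class in the first case contains the gapless domain $\{k\cdot\mathbf 1[1\in x]:0\le k\le K\}$. Theorem 2 gives the lower bound for these classes.

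The single-minded domain is gapless. Consider the standard example [1] in which three agents have value $K$ for $\{1\}$, $\{2\}$, and $\{1,2\}$, respectively. The revenue is $0$, and it becomes $K$ when the second agent leaves. Thus $\kappa\ge1+K$.

The XOS domain is gapless because it is closed under the truncations $t\mapsto\min\{t,k\}$ for integers $k\ge0$. To see this, take a bundle $x$ with $t(x)>0$ and an additive valuation $a\le t$ with $a(x)=t(x)$. Restrict $a$ to $x$, and multiply it by $\min\{1,k/t(x)\}$. The result is at most $\min\{t,k\}$ everywhere, with equality at $x$.

Now put $k=\lfloor K/2\rfloor$, and consider the XOS valuations

$$
v_1(x)=k\max\{|x\cap\{1,2\}|,\ \mathbf 1[3\in x]\},\qquad v_2(x)=k\,\mathbf 1[1\in x],\qquad v_3(x)=k\,\mathbf 1[2\in x].
$$

All three agents together have welfare $3k$, and each pair has welfare $2k$, so the revenue is $0$. Without agent 2, the revenue is $k$. Thus $\kappa\ge1+k$.

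Theorem 2 gives the linear lower bound for these two classes. It extends to the larger classes by inclusion. ∎

*Proof of Theorem 3.* **Existence.** Rank the agents with positive values by decreasing value, breaking ties in favor of the smaller index. In a set $S$, the top-ranked agent $j$ wins, and nobody wins if all values are zero. If there is a second-ranked agent $k$, the price is $v_k+1/2$ for $k<j$ and $v_k-1/2$ for $k>j$. Otherwise the price is $1/2$.

Use these options and prices in Algorithm 1 with $\lambda=1/2$. The proof of Lemma 2 again gives SBB and shows that the winner's correction depends only on the others' reports. Each agent faces a half-integer price determined by the others, and wins exactly when its value exceeds that price. DSIC and IR thus follow if $|e_j|\le1/2$ and $h_i\ge0$ at all profiles.

Let $y_1\ge\dots\ge y_q$ be the positive values in $S$. If $q=0$, then $G_f(\emptyset,S;s)=0$. Otherwise, let $p_{ab}=y_b\pm1/2$ be the price when the agents ranked $a$ and $b$ are the top two present. Grouping subsets by their top two agents gives

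$$
G_f(\emptyset,S;s)=\sum_{a<b\le q}(-s)^{b-2}(1-s)^{|S|-b}p_{ab}+\frac q2(-s)^{q-1}(1-s)^{|S|-q}. \tag{15}
$$

The partial sums of $\sum_{b=2}^q(-1)^b(b-1)$ have absolute value at most $n/2$. Summation by parts gives $|\sum_{b=2}^q(-1)^b(b-1)y_b|\le nK/2$. By (7) and (15), the winner's correction satisfies

$$
|e_j|\le2^{2-n}\Bigl(\frac{nK}2+\frac{n(n-1)}4+\frac n4\Bigr)=\frac{n(2K+n)}{2^n}\le\frac12.
$$

For the rebate, take $S=\mathcal N-i$. The integrand is non-negative if $q\le1$. If $q\ge2$, then $p_{12}\ge1/2$ and $0<p_{ab}\le p_{12}+1\le3p_{12}$. Put $\nu=n-3$ and

$$
I_r=\int_0^{1/2}s^r(1-s)^{\nu-r}ds.
$$

These integrals decrease in $r$. They satisfy $(\nu+1)I_0=1-2^{-(\nu+1)}$, and $(\nu+1)I_r\le\binom\nu r^{-1}$ for $r\le\nu$.

The negative terms of (15) are those with odd $b$ and, for even $q$, the last term. After integration and division by $p_{12}$, their absolute values total at most $6I_1$ for $b=3$, at most $\frac34n^2I_3$ for $b\ge5$, and at most $2I_1+nI_3$ for the last term. Therefore

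$$
\frac{(\nu+1)h_i}{p_{12}}\ge1-2^{2-n}-\frac8{n-3}-\frac{\frac34n^2+n}{\binom{n-3}3}.
$$

The right side increases for $n\ge20$ and equals $1/17-2^{-18}>0$ at $n=20$.

**Impossibility.** Suppose that a mechanism satisfies SE, DSIC, and SBB. At the profile $t^S$, with value $K$ on $S$ and $0$ elsewhere, put

$$
D(S)=\sum_{i\in S}\bigl(u_i(t^S)-u_i(0,t^S_{-i})\bigr).
$$

The utilities sum to $K$ for $S\ne\emptyset$ and to $0$ otherwise. Equation (2) thus gives $\sum_S(-1)^{|S|}D(S)=-K$.

If $S=\{i\}$, then $i$ also wins with value $1$, with the same payment. That type does not gain by reporting $0$, so $D(S)\ge K-1$.

If $|S|\ge2$, the losers contribute zero to $D(S)$. The winner would lose with either value $K-1$ or $0$, so DSIC gives $0\le D(S)\le1$. There are $2^{n-1}-1$ non-empty sets of even size. Hence

$$
-K\le-n(K-1)+2^{n-1}-1,
$$

which is equivalent to $K\le1+2^{n-1}/(n-1)$.

The asymptotic formula follows by inverting the two bounds. For $K=10^6$, the first applies to every $n\ge27$, and the second applies to $n=25$. ∎
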